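\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sums of Elliptical Perturbations for Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reimherr and Awan proved that an elliptical process of infinite rank never gives pure differential privacy ($\ep$-DP). We compute the exact pure privacy loss of every finite sum of independent elliptical processes, for every shift, in any locally convex space. A trace and determinant condition selects the summands whose random scales matter, and the loss is the largest log-ratio of an explicit function built from them. The case of one summand gives the theorem of Reimherr and Awan. The impossibility persists for all finite sums of infinite rank Laplace and $t$ processes, and for some noises whose random scale cannot be recovered from the output. However, it can fail with two summands. A Gaussian process plus a Laplace or $t$ process gives $\ep$-DP once the dispersion of the latter is trace class relative to the Gaussian covariance, although neither process does so alone. For ellipsoidal sensitivity of large effective rank, such a sum asymptotically halves the mean squared error of the independent component Laplace process, and no additive noise does better.
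\end{abstract}

\section{Introduction}

Mean curves, density estimates and many other statistical summaries take values in function spaces. A convenient way to sanitize such a summary $T_D$ of a database $D$ is to publish $\widetilde T_D=T_D+\sigma X$, where $X$ is a random function that does not depend on the data. Gaussian processes give $(\ep,\delta)$-differential privacy (DP) in this way \citep{hall,mirshani}, but not pure DP, which requires $\delta=0$. One may try to thicken the tails by multiplying the Gaussian process by a random scale, which produces an elliptical process. The main theorem of \citet[Theorem 4]{ra} says that this never works in infinite rank. Their proof recovers the scale from the output, after which the noise is Gaussian again.

We ask how far this obstruction reaches, and answer the question for finite sums of independent elliptical processes. The dispersions may be unrelated and need not commute, and the laws of the scales are arbitrary. The recovery argument does not settle this class, because one summand can hide the scale of another.

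Our main result, Theorem~\ref{t:main}, is an exact formula for the privacy loss of any such noise at any shift. It replaces recovery of the scales by a different question: what would an observer believe about the scales after seeing noise that is extremely close to zero? Pure DP must hold even on such rare events. Some scales are forced down to their smallest possible values, and their randomness contributes nothing to pure privacy. The others are reweighted by a Fredholm determinant, and the reweighted law determines the loss.

The formula yields new impossibility results, and it also shows where impossibility ends. The dividing line is a trace class condition, which is stricter than the Hilbert--Schmidt condition for equivalence of Gaussian measures. On the favourable side of this line, a single secret scalar turns a Gaussian mechanism into a pure one. For example, let $Z_0$ and $Z$ be independent Gaussian processes with covariances $C_0$ and $C$, and let $U$ be an independent standard exponential variable. Then
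\[
T_D+\sigma\big(Z_0+\sqrt U\,Z\big)\quad\text{is $\ep$-DP with}\quad \ep=\frac{\Delta}{\sigma}\sqrt{2+\tau},
\]
where $\Delta$ is the sensitivity in the Cameron--Martin norm of $C$ and $\tau$ is the trace of $C$ relative to $C_0$.

{\bf Related Work:} The closest work is \citet{ra}. Besides the impossibility theorem, it computes $\ep$ for one elliptical law on $\R^d$ and shows that the multivariate Laplace law fails for $d\ge2$ because its density has a pole. Pure DP by additive noise in a Hilbert space was obtained by \citet{lr}, whose independent component Laplace process (ICLP) puts a separate Laplace variable on each coordinate. That process uses infinitely many random scales, and it protects a weighted $\ell^1$ space strictly inside its Cameron--Martin space. Recent work on spherical noise in high dimensions \citep{wei} and on Gaussian noise in Banach spaces \citep{chen} concerns relaxations of pure DP. We know of no earlier result that determines the pure privacy of sums of elliptical processes.

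Several of our tools are borrowed. The function in Theorem~\ref{t:main} is a limit of small neighbourhood ratios, in the spirit of Onsager--Machlup functions \citep{bogachev}. Fredholm determinants are classical in Gaussian likelihood ratios \citep{shepp} and in comparisons of small ball probabilities \citep{li}. We control our limits with the FKG inequality \citep{fkg,kr}, following the monotone construction of extremal states in statistical mechanics. The accuracy lower bound is a volume argument in the tradition of \citet{ht}, and the optimization of a Gaussian covariance for a given sensitivity set is studied by \citet{nt}.

{\bf Organization:} Section~\ref{s:setup} fixes the class of noises and the notion of privacy loss. Section~\ref{s:exact} states the exact formula. Section~\ref{s:dp} uses it to decide when pure DP is possible and to calibrate mechanisms, and Section~\ref{s:disc} discusses what remains open. The main text contains only sketches; complete proofs are in Section~\ref{s:proofs}.

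\section{Sums of Elliptical Distributions}\label{s:setup}

Let $\X$ be a real Hausdorff locally convex space with dual $\X^*$ and its Borel $\sigma$-algebra. All Gaussian elements are centered and have Radon laws. Independent elements are combined under the Radon product measure, so their sums also have Radon laws. In a separable Banach space every Borel probability measure is Radon.

For the covariance $C$ of a Gaussian element, put
\begin{equation}\label{e:cm}
\|x\|_C^2=\sup_{g\in\X^*}\{2g(x)-C(g,g)\}\in[0,\infty].
\end{equation}
We use the following facts from \citet[Chapters 2 and 3]{bogachev}. The Cameron--Martin space $\HH_C=\{x:\|x\|_C<\infty\}$ is a separable Hilbert space. There is a linear map $R:\X^*\to\HH_C$ with dense range such that $g(x)=\ip{Rg}{x}$ for $x\in\HH_C$ and $C(f,g)=\ip{Rf}{Rg}$. The rank of $C$ is $\dim\HH_C$. If a covariance $C'$ is at most a constant multiple of $C$, then $C'(f,g)=\ip{BRf}{Rg}$ for a unique bounded positive operator $B$ on $\HH_C$. We call $B$ the operator of \emph{$C'$ relative to $C$}.

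By an \emph{elliptical process} we mean a product $VZ$ of a Gaussian element $Z$ and an independent scalar $V\ge0$. In infinite rank this is the general centered elliptical law \citep{kingman,boente}; see \citet[Theorem 1]{ra}. An exponential $V^2$ gives a Laplace process, and an inverse gamma $V^2$ gives a $t$ process.

\begin{definition}
An \emph{elliptical sum} is a random element
\begin{equation}\label{e:sum}
X=Z_0+\sum_{i=1}^k\sqrt{U_i}\,Z_i .
\end{equation}
Here all variables are independent, $Z_i$ is Gaussian with covariance $C_i$, and $U_i\ge0$. We allow $C_0=0$. For $i\ge1$ we require $C_i\ne0$, $P(U_i>0)>0$, and $P(U_i<\delta)>0$ for every $\delta>0$.
\end{definition}

Every finite sum of independent elliptical processes has this form in law. Indeed, if $m$ is the essential infimum of $V^2$, then $VZ$ has the law of $\sqrt m\,Z'+\sqrt{V^2-m}\,Z$, where $Z'$ is an independent copy of $Z$. The Gaussian terms are collected in $Z_0$, and zero terms are dropped. Given that $U=(U_1,\dots,U_k)$ equals $t$, the element $X$ is Gaussian with covariance
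\[
\Sigma_t=C_0+\sum_{i=1}^k t_iC_i .
\]

\begin{definition}
The \emph{privacy loss} $L(h)\in[0,\infty]$ of a noise $X$ at $h\in\X$ is the least $\ep\geq 0$ such that
\[
e^{-\ep}P(X\in A)\le P(X+h\in A)\le e^{\ep}P(X\in A)\qquad\text{for all Borel sets }A,
\]
and is infinite if there is no such $\ep$. We say that $X$ \emph{protects} $h$ if $L(h)<\infty$.
\end{definition}

Thus $T_D+\sigma X$ is $\ep$-DP exactly when $L((T_D-T_{D'})/\sigma)\le\ep$ for all adjacent databases $D\sim D'$. If $X$ protects no nonzero shift, then no summary that differs on some adjacent pair can be released with pure DP, whatever $\sigma$ is. The \emph{$C$-sensitivity} of $T$ is $\sup_{D\sim D'}\|T_D-T_{D'}\|_C$.

\section{The Exact Privacy Loss of an Elliptical Sum}\label{s:exact}

We first identify the scales that matter. For $F\subseteq\{1,\dots,k\}$, let $\one_F$ be its indicator vector. Write $t^F$ for $t$ with the coordinates outside $F$ set to zero, and $\psi_F$ for the law of $U^F$. Inequalities, minima and maxima of vectors are taken coordinatewise.

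Let $\HH_F$ be the Cameron--Martin space of $\Sigma_{\one_F}=C_0+\sum_{i\in F}C_i$. For $i\in F$, let $B_i$ be the operator of $C_i$ relative to $\Sigma_{\one_F}$, so that $0\le B_i\le I$. When $t=t^F$, the operator of $\Sigma_t$ relative to $\Sigma_{\one_F}$ is
\[
A_t=I+\sum_{i\in F}(t_i-1)B_i .
\]
The operators $B_i$ and $A_t$ depend on $F$, which will be clear from the context.

\begin{definition}
The set $F$ is \emph{tame} if every $B_i$, $i\in F$, is trace class and the Fredholm determinant satisfies
\[
\E\big[\det(A_{U^F\wedge1})^{-1/2}\big]<\infty .
\]
In that case $\nu_F$ denotes the probability measure proportional to $\det(A_t)^{-1/2}\,\psi_F(dt)$.
\end{definition}

The measure $\nu_F$ is well defined because $\det A_t\ge\det A_{t\wedge1}$. The empty set is tame, and $\nu_\emptyset$ is the point mass at zero.

\begin{theorem}\label{t:main}
For every elliptical sum there is a tame set $F$ that contains all other tame sets. Put $\nu=\nu_F$ and
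\[
p(x)=\int\exp\big(-\tfrac12\|x\|_{\Sigma_t}^2\big)\,\nu(dt),\qquad x\in\X .
\]
Then $p$ is positive on $\HH_F$ and zero elsewhere, and for every $h\in\X$,
\begin{equation}\label{e:main}
L(h)=\sup_{x\in\HH_F}\left|\log\frac{p(x+h)}{p(x)}\right| .
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Observe more and more linear functionals of $X$ with less and less error, and condition on all observations being zero. By the FKG inequality the conditional laws of $U$ decrease, and we identify their limit as $\nu$. Ratios of $p$ are therefore limits of likelihood ratios, which bounds $L(h)$ from below. Conversely, the restrictions of $p$ to finite dimensional subspaces define private mechanisms. These converge to the part of \eqref{e:sum} indexed by $\{0\}\cup F$, and adding the other terms is post-processing.
\end{proof}

The theorem has no moment, smoothness or tail assumptions. It shows that deleting the terms of \eqref{e:sum} with $i\in\{1,\dots,k\}\setminus F$ leaves every value $L(h)$ unchanged. The function $p$ takes over the role that the Lebesgue density plays in the finite dimensional calculation of \citet[Theorem 3]{ra}.

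\begin{example}[One elliptical process]
Let $X=VZ$, where $Z$ has covariance $C$ of infinite rank, and let $m$ be the essential infimum of $V^2$. Either $V$ is constant and $k=0$, or $k=1$ and $B_1=I/(1+m)$, which is not trace class. In both cases $F=\emptyset$ and $p(x)=\exp(-\|x\|_{mC}^2/2)$. Taking $x=0$, or $x$ a large multiple of $h$, gives $L(h)=\infty$ for all $h\ne0$. This is Theorem 4 of \citet{ra}.
\end{example}

\begin{example}[No Gaussian part]
Suppose that $C_0=0$ and that $C_1,\dots,C_k$ have infinite rank. For any nonempty $F$ we have $\sum_{i\in F}B_i=I$ on an infinite dimensional space, so $F$ is not tame. Since $\HH_\emptyset=\{0\}$, no nonzero shift is protected. In particular, no finite sum of independent infinite rank Laplace and $t$ processes gives pure DP, however their dispersions are chosen.
\end{example}

\section{Achieving Pure DP with Elliptical Sums}\label{s:dp}

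Throughout this section, $F$ and $\nu$ are as in Theorem~\ref{t:main}.

\subsection{Where the Impossibility Ends}

Whether \eqref{e:main} is finite depends on the tails of $\nu$. Call a nonnegative function $Y$ of $t$ \emph{heavy} if
\[
\liminf_{s\to\infty}s^{-1}\log\nu(Y>s)>-\infty .
\]
Exponential tails count as heavy. Let $J\subseteq F$ be the set of $i$ for which the coordinate $t_i$ is heavy, and put $C_J=\sum_{i\in J}C_i$. Call $X$ \emph{regular} if $\sum_{i\notin J}t_i$ is not heavy. Regularity is automatic when $|F|\le1$. It can fail only if at least two coordinates have oscillating tails, in the sense that they are not heavy but lack some exponential moment.

\begin{theorem}\label{t:dich}
Let $X$ be an elliptical sum.
\begin{enumerate}
\item[(a)] The quantity $\sup\{L(h):\|h\|_{C_J}\le r\}$ is finite for every $r$ and tends to zero as $r\to0$. Hence, if $T$ has finite $C_J$-sensitivity and $\ep>0$, then $T_D+\sigma X$ is $\ep$-DP for all large $\sigma$.
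\item[(b)] If $X$ is regular, $\theta>0$ and $\int\exp(\theta\sum_{i\in J}t_i)\,d\nu<\infty$, then $L(h)\ge\sqrt{2\theta}\,\|h\|_{C_J}$ for all $h$. The protected shifts are then exactly the elements of $\HH_{C_J}$.
\item[(c)] A regular $X$ protects some nonzero shift if and only if $J\ne\emptyset$.
\item[(d)] Suppose that each $U_i$, $i\in F$, either has all exponential moments or satisfies $P(s<U_i\le2s)\ge e^{-cs}$ for some $c$ and all large $s$. Then $X$ is regular, and $J$ consists of the indices in $F$ of the second kind.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Suppose that the Gaussian log-density at scale $t$ has a large slope in a direction of $\HH_{C_i}$. Then multiplying $t_i$ by a constant gains more likelihood than a heavy tail costs, so such $t$ carry little of the integral defining $p$. This gives (a). For (b), finite loss forces $p(nh)\ge e^{-nL(h)}$, which we compare with the tail of $\nu$.
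\end{proof}

Part (d) covers bounded, exponential, gamma and inverse gamma mixing variables. With one random scale no such assumption is needed.

\begin{corollary}\label{c:two}
Let $X=Z_0+\sqrt U\,Z$ be an elliptical sum, where $Z$ has covariance $C$. Let $B$ be the operator of $C$ relative to $C_0+C$. Then $X$ protects some nonzero shift if and only if
\begin{enumerate}
\item[(i)] $B$ is trace class;
\item[(ii)] $\E[d(U\wedge1)^{-1/2}]<\infty$, where $d(t)=\det(I+(t-1)B)$; and
\item[(iii)] $\liminf_{s\to\infty}s^{-1}\log\E[d(U)^{-1/2}1_{\{U>s\}}]>-\infty$.
\end{enumerate}
When these hold, every summary of finite $C$-sensitivity can be released with $\ep$-DP, for every $\ep>0$.
\end{corollary}

Indeed, (i) and (ii) say that $\{1\}$ is tame, and (iii) says that $t_1$ is heavy. Each condition extends an obstruction found by \citet{ra}: (i) fails for a single process of infinite rank, (ii) fails at the pole of the multivariate Laplace law, and (iii) fails for Gaussian-like tails. The corollary shows that this class has no other obstruction.

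\begin{example}[Hiding the scale is not enough]
On $\ell^2$, let $C_0$ and $C$ be diagonal with entries $\lambda_j$ and $\lambda_jj^{-\alpha}$, where $\lambda_j>0$, $\sum\lambda_j<\infty$ and $\alpha>0$. Let $U$ be exponential or inverse gamma. The eigenvalues of $B$ are $1/(1+j^\alpha)$, and (ii) holds whenever (i) does, because then $d(0)>0$. By Theorem~\ref{t:dich}, pure DP is possible exactly when $\alpha>1$. On the other hand, the Feldman--H\'ajek theorem shows that the laws $N(0,C_0+tC)$, $t\ge0$, are mutually equivalent whenever $\sum j^{-2\alpha}<\infty$. For $1/2<\alpha\le1$, therefore, $U$ cannot be recovered from $X$, and pure DP still fails for every nonzero shift.
\end{example}

\subsection{Calibration and Accuracy}

For two choices of the mixing law, the constants are explicit.

\begin{theorem}\label{t:cal}
Suppose that $C\neq0$ is at most a multiple of $C_0$, and that the operator $K$ of $C$ relative to $C_0$ has finite trace $\tau$. Let $X=Z_0+\sqrt U\,Z$ and $\theta>0$.
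\begin{enumerate}
\item[(a)] If $U$ is exponential with rate $\theta$, then for all $h\in\X$,
\[
\sqrt{2\theta}\,\|h\|_C\le L(h)\le\sqrt{2\theta+\tau}\,\|h\|_C .
\]
\item[(b)] If $U$ has density proportional to $e^{-\theta t}\det(I+tK)^{1/2}$ on $(0,\infty)$, then $L(h)=\sqrt{2\theta}\,\|h\|_C$ for all $h\in\X$.
\end{enumerate}
\end{theorem}

In (b) the loss is exactly proportional to a norm, as it is for the finite dimensional mechanism of \citet{ht}. In both cases the curator draws $U$ once, keeps it secret, and runs a Gaussian mechanism with covariance $C_0+UC$. Successive linear queries can therefore be answered by ordinary Gaussian conditioning.

\begin{corollary}\label{c:acc}
Let $\X$ be a separable Hilbert space, and let $C\ne0$ have eigenvalues $a_1^2\ge a_2^2\ge\cdots$, with $a_j\geq0$. Suppose that $s_1=\sum a_j<\infty$, and put $s_2=(\sum a_j^2)^{1/2}$. Call a noise \emph{valid} if $L(h)\le\ep$ whenever $\|h\|_C\le1$.
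\begin{enumerate}
\item[(a)] Some valid noise of the form in Theorem~\ref{t:cal}(a) has $(\E\|X\|^2)^{1/2}=(s_1+\sqrt2\,s_2)/\ep$.
\item[(b)] Every valid ICLP, in any orthonormal basis, has $(\E\|X\|^2)^{1/2}\ge\sqrt2\,s_1/\ep$.
\item[(c)] Every valid noise has $\E\|X\|\ge(s_1-a_1)/\ep-a_1/2$.
\end{enumerate}
\end{corollary}

Let $r=s_1/a_1$ be the effective rank, so that $s_2\le s_1/\sqrt r$. The noise in (a) beats every ICLP once $r\ge12$. As $r\to\infty$ with $\ep$ fixed, its mean squared error is $1+o(1)$ times the optimum over all additive noises. That of the best ICLP is at least $2-o(1)$ times the optimum.

\section{Discussion}\label{s:disc}

We have determined the pure privacy loss of every finite sum of independent elliptical processes. A random scale helps only if it remains random when the noise is conditioned to be near zero. In infinite rank this requires a Gaussian component relative to which the scaled term is trace class, up to finitely many directions. A lone elliptical process has no such component, but a sum of two can.

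Formula \eqref{e:main} and Corollary~\ref{c:two} are unconditional. Our tail criterion for several tame scales assumes regularity, and we identify the protected shifts with a Cameron--Martin space only when $\nu$ has an exponential moment. For $t$ mixing, a description of the protected shifts simpler than \eqref{e:main} would be useful. We also do not know whether a version of \eqref{e:main} holds for countable sums, a class that contains the ICLP.

\section{Proofs}\label{s:proofs}

We use standard properties of the Fredholm determinant \citep[Chapters 2 and 3]{simon}. For trace class $K$, the determinant $\det(I+K)$ is the product of the eigenvalues of $I+K$. It is multiplicative, continuous in trace norm, and nonzero exactly when $I+K$ is invertible. For bounded $M$ we have $\det(I+KM)=\det(I+MK)$. If $0\le P_n\le I$ and $P_n\to I$ strongly, then $KP_n$ and $P_nKP_n$ tend to $K$ in trace norm.

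For probability measures on $[0,\infty)^k$, write $\rho\preceq\rho'$ if $\int f\,d\rho\le\int f\,d\rho'$ for all bounded continuous nondecreasing $f$. These integrals determine the measure, so $\preceq$ is antisymmetric. It is preserved by weak limits. A $\preceq$-decreasing sequence is tight and has only one limit point, so it converges weakly. Call $\rho$ \emph{associated} if any two bounded nondecreasing Borel functions have nonnegative covariance under $\rho$.

\begin{lemma}[FKG inequality; \citealp{fkg,kr}]\label{l:fkg}
Let $\psi$ be a product probability measure on $[0,\infty)^k$, and let $w>0$ be integrable with $w(s\vee t)w(s\wedge t)\ge w(s)w(t)$ for all $s,t$. Then the probability measure proportional to $w\psi$ is associated.
\end{lemma}

By the definition of association, reweighting an associated measure by a bounded positive nondecreasing function raises it in the order $\preceq$. Reweighting by a nonincreasing one lowers it.

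We next set up the finite observations. Fix $x,h\in\X$. Choose $g_1,g_2,\ldots$ dense in $\X^*$ for the seminorm
\[
g\mapsto\Big(\sum_{i=0}^kC_i(g,g)\Big)^{1/2}+|g(x)|+|g(h)| .
\]
This is possible because Cameron--Martin spaces are separable. Define
\[
S_n(t)=n^{-1}I+[\Sigma_t(g_j,g_l)]_{j,l\le n},\qquad w_n(t)=\det S_n(t)^{-1/2},\qquad r_n(s,t)=\frac{\det S_n(t)}{\det S_n(s)} .
\]
Each $w_n$ is positive, bounded, continuous and nonincreasing.

\begin{lemma}\label{l:det}
\begin{enumerate}
\item[(a)] For $s\le t$ and $v\ge0$, we have $r_n(s+v,t+v)\le r_n(s,t)\le r_{n+1}(s,t)$.
\item[(b)] If the $B_i$, $i\in F$, are trace class and $t=t^F$, then $r_n(\one_F,t)\to\det A_t$.
\item[(c)] If $\sup_nr_n(\frac a2\one_F,a\one_F)<\infty$ for some $a\in(0,1]$, then the $B_i$, $i\in F$, are trace class.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $r_n(s,t)=\prod_{j\le n}(1+\lambda_j)$, where the $\lambda_j\ge0$ are the Courant--Fischer values of the quotient
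\[
b\mapsto\frac{b^\top(S_n(t)-S_n(s))b}{b^\top S_n(s)b}.
\]
Adding $v$ to $s$ and $t$ keeps the numerator and increases the denominator. Passing from $n$ to $n+1$ enlarges the space, and on the old space it keeps the numerator and decreases the denominator. Both inequalities follow.

(b) Let $R:\X^*\to\HH_F$ be as in Section~\ref{s:setup}, and define $\Gamma_n:\R^n\to\HH_F$ by $\Gamma_nb=\sum_jb_jRg_j$. Then $S_n(t)=n^{-1}I+\Gamma_n^*A_t\Gamma_n$, so
\[
r_n(\one_F,t)=\det\big(I+(A_t-I)P_n\big),\qquad P_n=\Gamma_nS_n(\one_F)^{-1}\Gamma_n^*=I-(I+n\Gamma_n\Gamma_n^*)^{-1}.
\]
Here $0\le P_n\le I$. For $y=Rg_j$ with $j\le n$, the inequality $\Gamma_n\Gamma_n^*\ge y\otimes y$ gives $\ip{(I-P_n)y}{y}\le1/n$. The vectors $Rg_j$ are dense, so $P_n\to I$ strongly, and (b) follows.

(c) Use $\prod(1+\lambda_j)\ge\sum\lambda_j$ and $S_n(\frac a2\one_F)\le S_n(\one_F)$ to get
\[
r_n(\tfrac a2\one_F,a\one_F)\ge\frac a2\sum_{i\in F}\tr\big(B_i^{1/2}P_nB_i^{1/2}\big).
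\]
The strong convergence $P_n\to I$ did not use the hypothesis of (b). Fatou's lemma now bounds each $\tr B_i$.
\end{proof}

Part (a) has three consequences. The function $w_{n+1}/w_n$ is nonincreasing. For $v\ge0$, the function $t\mapsto w_n(t+v)/w_n(t)$ is nondecreasing. Finally, applying (a) to the pair $s\wedge t\le s$ with $v=t-s\wedge t$ gives
\begin{equation}\label{e:mtp}
w_n(s\vee t)\,w_n(s\wedge t)\ge w_n(s)\,w_n(t).
\end{equation}
Let $\psi$ be the law of $U$, and let $\rho_n$ be the probability measure proportional to $w_n\psi$.

\begin{lemma}\label{l:limit}
There is a tame set $F$ containing every tame set. The measure $\nu_F$ is associated, $\psi\succeq\rho_1\succeq\rho_2\succeq\cdots$, and $\rho_n\to\nu_F$ weakly.
\end{lemma}

\begin{proof}
By \eqref{e:mtp} and Lemma~\ref{l:fkg}, the measures $\psi$ and $\rho_n$ are associated. Since $w_1$ and $w_{n+1}/w_n$ are nonincreasing, the sequence decreases. Let $\rho$ be its weak limit.

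For any $F$, write $t=t^F+v$. Under $\rho_n$, the conditional law of $t^F$ given $v$ is the probability measure $\rho_n^{F,v}$ proportional to $w_n(\cdot+v)\psi_F$. These measures are also associated, so the two monotonicity properties above give
\begin{equation}\label{e:order}
\rho_n^{F,0}\preceq\rho_n^{F,v}\preceq\rho_l^{F,v}\qquad(l\le n).
\end{equation}
In particular $\rho_n^{F,0}\preceq\rho_n$.

\emph{Step 1: tame sets bound $\rho$ from below.} Let $F$ be tame and $t=t^F$. By Lemma~\ref{l:det}(a) and (b),
\[
\frac{w_n(t)}{w_n(\one_F)}\to\det(A_t)^{-1/2},\qquad
\frac{w_n(t)}{w_n(\one_F)}\le r_n(t\wedge1,\one_F)^{1/2}\le\det(A_{t\wedge1})^{-1/2}.
\]
Dominated convergence gives $\rho_n^{F,0}\to\nu_F$ in total variation. Hence $\nu_F$ is associated and $\nu_F\preceq\rho$. Since $\nu_F$ is equivalent to $\psi_F$, it follows that $\rho(t_i>0)>0$ for every $i\in F$.

\emph{Step 2: an upper bound.} From now on let $F=\{i:\rho(t_i>0)>0\}$. By Step 1 it contains every tame set. If $F$ is empty, then $\rho=\nu_\emptyset$ and we are done, so assume it is not. Let $f$ be bounded, continuous and nondecreasing. For $l\le n$, \eqref{e:order} gives
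\[
\int f(t^F)\,\rho_n(dt)\le\int\Big(\int f\,d\rho_l^{F,\,t-t^F}\Big)\rho_n(dt).
\]
The inner integral is a bounded continuous function of $t$, and $t=t^F$ holds $\rho$-almost surely. Letting $n\to\infty$ yields
\begin{equation}\label{e:upper}
\rho\preceq\rho_l^{F,0}\qquad\text{for every }l.
\end{equation}

\emph{Step 3: $F$ is tame.} Choose $a\in(0,1]$ with $\rho(t_i>a)>0$ for all $i\in F$. Put $\varphi_i(t)=\min\{1,(t_i-a)_+\}$ and $\varphi=\prod_{i\in F}\varphi_i$. Association and \eqref{e:upper} give
\[
\int\varphi\,d\rho_l^{F,0}\ge c:=\prod_{i\in F}\int\varphi_i\,d\rho>0 .
\]
Since $\varphi w_l\le w_l(a\one_F)$, we conclude that
\begin{equation}\label{e:key}
\E w_l(U^F)\le c^{-1}w_l(a\one_F)\qquad\text{for every }l.
\end{equation}
The left side is at least $P(U^F\le\frac a2\one_F)\,w_l(\frac a2\one_F)$, and this probability is positive. By Lemma~\ref{l:det}(c), the $B_i$ are trace class.

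Each $U_i\wedge a$ stochastically dominates $U_i$ conditioned on $U_i\le a$. By independence and \eqref{e:key},
\[
\E w_l(U^F\wedge1)\le\E w_l(U^F\wedge a)\le\E\big[w_l(U^F)\mid U^F\le a\one_F\big]\le\frac{w_l(a\one_F)}{c\,P(U^F\le a\one_F)} .
\]
Divide by $w_l(\one_F)$ and let $l\to\infty$. The right side has a finite limit by Lemma~\ref{l:det}(b), since $A_{a\one_F}\ge aI$. Fatou's lemma gives $\E\det(A_{U^F\wedge1})^{-1/2}<\infty$, so $F$ is tame.

Step 1 now applies to $F$. It gives $\nu_F\preceq\rho$, and together with \eqref{e:upper} it gives $\rho\preceq\nu_F$. Thus $\rho=\nu_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemma~\ref{l:limit} provides $F$. Tameness does not refer to $x$, $h$ or the $g_j$, so $F$ and $\nu$ do not depend on these choices. For $\nu$-almost every $t$ we have $\det A_t>0$, so $A_t$ is invertible. For such $t$, \eqref{e:cm} gives $\|z\|_{\Sigma_t}^2=\ip{A_t^{-1}z}{z}$ on $\HH_F$ and $\|z\|_{\Sigma_t}=\infty$ elsewhere. This proves the claim about where $p$ is positive.

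\emph{The loss is at least the supremum.} Let $L(h)=\ep<\infty$ and $x\in\HH_F$, and use the observations chosen for $x$ and $h$. Put $G_nz=(g_1(z),\dots,g_n(z))$ and $g_b=\sum_jb_jg_j$, and let
\[
Q_n(t,z)=(G_nz)^\top S_n(t)^{-1}G_nz=\sup_{b\in\R^n}\big\{2g_b(z)-\Sigma_t(g_b,g_b)-|b|^2/n\big\}.
\]
This function is continuous and nonincreasing in $t$. For $z\in\{x,x+h\}$ it increases with $n$ to $\|z\|_{\Sigma_t}^2$, by the density of the $g_j$.

Let $N$ be an independent standard normal vector. Then $G_nX+n^{-1/2}N$ has a continuous density, whose value at $G_nz$ is a constant multiple of
\[
p_n(z)=\int e^{-Q_n(t,z)/2}\,\rho_n(dt).
\]
Post-processing gives $e^{-\ep}p_n(x)\le p_n(x+h)\le e^\ep p_n(x)$. It remains to show that $p_n(z)\to p(z)$ for $z\in\{x,x+h\}$. Since $\rho_n\succeq\nu$, we have $p_n(z)\ge p(z)$. For fixed $l$, weak convergence gives
\[
\limsup_np_n(z)\le\int e^{-Q_l(t,z)/2}\,\nu(dt),
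\]
and the right side decreases to $p(z)$ as $l\to\infty$.

\emph{The loss is at most the supremum.} Suppose that the supremum in \eqref{e:main} equals $\ep<\infty$ and that $h\ne0$. Taking $x=0$ shows that $h\in\HH_F$. Let $E_n$ be increasing finite dimensional subspaces of $\HH_F$ that contain $h$ and have dense union. Let $\Pi_n$ be the orthogonal projection onto $E_n$, and put
\[
M_n(t)=\Pi_nA_t^{-1}|_{E_n},\qquad q_n(t)=\big(\det M_n(t)\,\det A_t\big)^{-1/2}.
\]
On $E_n$, the function $p$ is a constant multiple of the Lebesgue density of the measure
\begin{equation}\label{e:mix}
\int N\big(0,M_n(t)^{-1}\big)\,q_n(t)\,\psi_F(dt).
\end{equation}

We claim that $q_n\to1$ in $L^1(\psi_F)$. Since $A_t^{-1}-I$ is trace class, $\det M_n(t)\to1/\det A_t$, which gives convergence almost everywhere. For domination, let $t'=t\vee\one_F$. Then $M_n(t)\ge M_n(t')$. Also $0<A_{t'}^{-1}\le I$, and compression can only decrease the eigenvalues of the positive operator $I-A_{t'}^{-1}$. Hence $\det M_n(t')\ge1/\det A_{t'}$, and
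\[
q_n(t)^2\le\frac{\det A_{t'}}{\det A_t}\le\frac1{\det A_{t\wedge1}} .
\]
The last inequality is the limit of \eqref{e:mtp} with $s=\one_F$. Tameness and dominated convergence prove the claim.

Let $\mu_n$ be the measure \eqref{e:mix} normalized to have mass one. For $y\in\HH_F$,
\[
\ip{M_n(t)^{-1}\Pi_ny}{\Pi_ny}=\sup_{z\in E_n}\big\{2\ip yz-\ip{A_t^{-1}z}{z}\big\}\longrightarrow\ip{A_ty}{y}.
\]
Taking $y=Rg$ and using the claim, we obtain for every $g\in\X^*$
\[
\int e^{ig}\,d\mu_n\longrightarrow\int e^{-\Sigma_t(g,g)/2}\,\psi_F(dt)=\E e^{ig(X_F)},\qquad X_F=Z_0+\sum_{j\in F}\sqrt{U_j}\,Z_j .
\]
So the finite dimensional distributions of $\mu_n$ converge to those of $X_F$.

The density of $\mu_n$ is proportional to $p$, so $\mu_n$ and its translate by $h$ are within a factor $e^\ep$ of each other. Test this against nonnegative bounded continuous functions of finitely many functionals, and pass to the limit. It follows that the laws of $X_F$ and $X_F+h$ are within a factor $e^\ep$ on cylinder sets. By Fubini's theorem, the same holds after adding the independent element $X-X_F$.

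Finally, a compact set $A$ is weakly closed. It is therefore the intersection of the downward directed family of closed cylinders $G^{-1}(G(A))$, where $G$ ranges over finite lists of functionals. Under a Radon measure, the mass of $A$ is the infimum of their masses. The inequalities thus extend to compact sets, and by inner regularity to all Borel sets. Hence $L(h)\le\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dich}]
(a) If $J=\emptyset$, only $h=0$ has finite $C_J$-norm, so assume $J\ne\emptyset$. Choose $c$ with $\nu(t_i>s)\ge e^{-c(1+s)}$ for all $i\in J$ and $s\ge0$. We regard $\nu$ as a measure on $[0,\infty)^F$. Fix $\eta\in(0,1/2)$, and choose $\delta>0$ so that the increasing event $\Omega=\{t:A_t\ge\delta I\}$ has $\nu(\Omega)\ge1-\eta$.

Fix $x\in\HH_F$. Write $Q(t)=\|x\|_{\Sigma_t}^2$ and $y_t=A_t^{-1}x$, and define the probability measure $\pi=e^{-Q/2}\nu/p(x)$. Since $Q$ is nonincreasing and $\nu$ is associated, $\pi(\Omega)\ge1-\eta$.

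Fix $i\in J$, and let $t^{(s)}$ be $t$ with $t_i$ replaced by $\max(t_i,s)$. Association gives
\[
p(x)\ge\int1_{\{t_i>s\}}e^{-Q(t^{(s)})/2}\,d\nu\ge e^{-c(1+s)}\int e^{-Q(t^{(s)})/2}\,d\nu ,
\]
and therefore
\begin{equation}\label{e:gain}
\int\exp\Big(\frac{Q(t)-Q(t^{(s)})}2\Big)\,d\pi\le e^{c(1+s)}.
\end{equation}
Let $u=2^j\delta$ with $j\ge0$ an integer, and suppose that $t\in\Omega$ and $u\le t_i+\delta<2u$. Then $uB_i\le t_iB_i+\delta I\le2A_t$, and the $i$th coordinate of $t^{(3u)}$ is at least $t_i+u$. Apply the inequality $1-(1+b)^{-1}\ge b/3$, valid for $0\le b\le2$, to the operator $uA_t^{-1/2}B_iA_t^{-1/2}$. This gives
\[
Q(t)-Q(t^{(3u)})\ge\ip{(A_t^{-1}-(A_t+uB_i)^{-1})x}{x}\ge\frac u3\ip{B_iy_t}{y_t}.
\]
Use Markov's inequality in \eqref{e:gain} with $s=3u$, and sum over $j$:
\[
\pi\big(\Omega\cap\{\ip{B_iy_t}{y_t}>M\}\big)\le e^c\sum_{j\ge0}\exp\big(2^j\delta(3c-M/6)\big).
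\]
Choose $M$ so that the right side is at most $\eta/k$. Neither $M$ nor $\delta$ depends on $x$. With $\pi$-probability at least $1-2\eta$, we then have $A_t\ge\delta I$ and $\ip{B_iy_t}{y_t}\le M$ for all $i\in J$.

Now let $\|h\|_{C_J}\le r$. Since $C_J\le\Sigma_{\one_F}$, the element $h$ lies in $\HH_F$ and has norm at most $r$ there. Moreover $g(h)^2\le r^2C_J(g,g)$ for all $g$, so by density $\ip hy^2\le r^2\sum_{i\in J}\ip{B_iy}{y}$ for all $y\in\HH_F$. On the event just described,
\[
\|x+h\|_{\Sigma_t}^2-Q(t)=2\ip h{y_t}+\ip{A_t^{-1}h}{h}\le2r\sqrt{kM}+r^2/\delta .
\]
Integrating against $\pi$ bounds $p(x+h)/p(x)$ from below. The same bound applies to the pair $(x+h,-h)$, so Theorem~\ref{t:main} gives
\[
L(h)\le-\log(1-2\eta)+r\sqrt{kM}+\frac{r^2}{2\delta}.
\]
This is finite for every $r$. Letting $r\to0$ and then $\eta\to0$ proves (a).

(b) Assume that $h\ne0$ and $L(h)<\infty$. Since $p(0)=1$, Theorem~\ref{t:main} gives $p(nh)\ge e^{-nL(h)}$ for all positive integers $n$. Put $W=\sum_{i\in J}t_i$ and $Y=\sum_{i\notin J}t_i$. Take $g\in\X^*$ with $g(h)=1$, any $a>C_J(g,g)$, and $b>0$ large enough that $\Sigma_t(g,g)\le aW+b(1+Y)$ for all $t$.

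Fix $\gamma>0$. On the event $b(1+Y)\le\gamma n$, \eqref{e:cm} and the arithmetic--geometric mean inequality give
\[
\tfrac12\|nh\|_{\Sigma_t}^2+\theta W\ge\frac{n^2}{2(aW+\gamma n)}+\theta W\ge n\sqrt{2\theta/a}-\theta\gamma n/a .
\]
Consequently
\[
e^{-nL(h)}\le\exp\big(-n\sqrt{2\theta/a}+\theta\gamma n/a\big)\int e^{\theta W}d\nu+\nu\big(b(1+Y)>\gamma n\big).
\]
By regularity there are $s_j\to\infty$ with $s_j^{-1}\log\nu(Y>s_j)\to-\infty$. Along $n_j=\lceil b(1+s_j)/\gamma\rceil$, the last term decays faster than every exponential in $n_j$. Hence $L(h)\ge\sqrt{2\theta/a}-\theta\gamma/a$. Let $\gamma\downarrow0$, then $a\downarrow C_J(g,g)$, and use $\|h\|_{C_J}=\sup\{C_J(g,g)^{-1/2}:g(h)=1\}$. This proves the inequality. Together with (a), it identifies the protected shifts.

(c) If $J\ne\emptyset$, then $\HH_{C_J}\ne\{0\}$ and (a) applies. If $J=\emptyset$, the moment condition in (b) is trivially met and $\HH_{C_J}=\{0\}$.

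(d) Since $\nu\preceq\psi$, the sum of the coordinates of the first kind has all exponential moments under $\nu$. Neither this sum nor any of its terms is heavy. Now let $i\in F$ be of the second kind. If $t_i\le2s$ and $t_j\le1$ for the other $j\in F$, then $\det A_t\le\exp(\tr(A_t-I))\le\exp(2s\tr B_i)$. Therefore
\[
\nu(t_i>s)\ge c'\,e^{-s\tr B_i}\,P(s<U_i\le2s)
\]
for a constant $c'>0$, and $t_i$ is heavy. The coordinates outside $F$ vanish $\nu$-almost surely, so both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cal}]
Let $\kappa_j$ be the eigenvalues of $K$. By dominated convergence, $\log\det(I+tK)=\sum_j\log(1+t\kappa_j)=o(t)$ as $t\to\infty$, so the density in (b) can be normalized.

With $R:\X^*\to\HH_{C_0}$, we have $(C_0+C)(g,g)=\|(I+K)^{1/2}Rg\|^2$. Hence the operator $B$ of Corollary~\ref{c:two} is unitarily equivalent to $K(I+K)^{-1}$, and
\[
\det A_t=\frac{\det(I+tK)}{\det(I+K)}\ge\frac1{\det(I+K)} .
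\]
Thus $\{1\}$ is tame. The density $f$ of $\nu$ is proportional to $e^{-\theta t}\det(I+tK)^{-1/2}$ in case (a), and to $e^{-\theta t}$ in case (b). In both cases
\[
f(t+s)\ge e^{-\beta s}f(t)\qquad(s,t>0),
\]
with $\beta=\theta+\tau/2$ in (a) and $\beta=\theta$ in (b). In particular $t_1$ is heavy. It has exponential moments of every order below $\theta$, so Theorem~\ref{t:dich}(b) gives $L(h)\ge\sqrt{2\theta}\,\|h\|_C$.

For the upper bound, let $0<\|h\|_C<\infty$. Splitting the supremum in \eqref{e:cm} gives
\[
\|x+h\|_{\Sigma_{t+s}}^2\le\|x\|_{\Sigma_t}^2+\|h\|_C^2/s .
\]
It follows that
\[
p(x+h)\ge\int_0^\infty\exp\big(-\tfrac12\|x+h\|_{\Sigma_{t+s}}^2\big)f(t+s)\,dt\ge\exp\Big(-\beta s-\frac{\|h\|_C^2}{2s}\Big)p(x).
\]
Take $s=\|h\|_C/\sqrt{2\beta}$, and apply the result also to $(x+h,-h)$. Theorem~\ref{t:main} yields $L(h)\le\sqrt{2\beta}\,\|h\|_C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:acc}]
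We identify covariances with operators on $\X$. The set $\{h:\|h\|_C\le1\}$ is the image of the unit ball under $C^{1/2}$.

(a) Put $s=s_1+\sqrt2\,s_2$, $C_0=s\ep^{-2}C^{1/2}$ and $\theta=\ep^2s_2/(\sqrt2\,s)$. Then $\tau=\ep^2s_1/s$ and $2\theta+\tau=\ep^2$, so the noise is valid by Theorem~\ref{t:cal}(a). Its second moment is $\tr C_0+\theta^{-1}\tr C=s^2/\ep^2$.

(b) An ICLP has the form $\sum_jb_j\xi_j\phi_j$, where the $\phi_j$ are an orthonormal basis, $b_j\ge0$, and the $\xi_j$ are independent with density $e^{-|\xi|}/2$. Validity forces $C^{1/2}\phi_j=0$ whenever $b_j=0$, and we omit those indices. The privacy loss of the first $n$ coordinates is $\sum_{j\le n}|\ip h{\phi_j}|/b_j$. Maximizing over $h$ gives $\|\sum_{j\le n}\pm C^{1/2}\phi_j/b_j\|\le\ep$ for all choices of signs. Averaging the square over the signs gives $\sum_j\|C^{1/2}\phi_j\|^2/b_j^2\le\ep^2$. By the Cauchy--Schwarz inequality,
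\[
s_1=\tr C^{1/2}\le\sum_j\|C^{1/2}\phi_j\|\le\ep\Big(\sum_jb_j^2\Big)^{1/2}=\ep\,\big(\E\|X\|^2/2\big)^{1/2}.
\]

(c) Assume $\E\|X\|<\infty$. Fix $d$ with $a_d>0$, and let $\Lambda=\operatorname{diag}(a_1,\dots,a_d)$. Let $Y\in\R^d$ be the projection of $X$ onto the first $d$ eigenvectors, plus independent $N(0,\eta I)$ noise. Its density $q$ is continuous, and validity gives $q(y+\Lambda v)\ge e^{-\ep}q(y)$ for all $y$ and all $|v|\le1$.

The map $\Theta(y)=y+\Lambda y/|y|$ is injective on $\R^d\setminus\{0\}$, because $\Lambda^{-1}\Theta$ is the gradient of the strictly convex function $\frac12y^\top\Lambda^{-1}y+|y|$. Its Jacobian is $\det(I+\Pi\Lambda\Pi/|y|)$, where $\Pi$ is the projection onto $y^\perp$. By Cauchy's interlacing theorem this is at least $\prod_{j=2}^d(1+a_j/|y|)$, which is a convex function of $|y|$. Put $m=\E|Y|$. A change of variables and Jensen's inequality give
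\[
1\ge\int q(\Theta(y))\det\Theta'(y)\,dy\ge e^{-\ep}\prod_{j=2}^d\Big(1+\frac{a_j}m\Big).
\]
Since $\log(1+z)\ge2z/(2+z)$ for $z\ge0$, we get $\sum_{j=2}^da_j\le\ep(m+a_1/2)$. Finally $m\le\E\|X\|+\sqrt{\eta d}$. Let $\eta\to0$ and take the supremum over $d$.
\end{proof}

\end{document}
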